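# Adaptive Economic Model Predictive Control for stable linear systems: the √T cost of LMS adaptation and its removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known transient bound for certainty-equivalent economic model predictive control (MPC) with least-mean squares (LMS) adaptation grows like $\sqrt T$ in the operating time $T$, even without disturbances. We ask whether this cost is really incurred and whether it can be avoided. On a stable plant with three states, every bounded scalar adaptation gain loses at least order $\sqrt T$ for the worst initial estimate, and at least order $\sqrt T/\ln T$ along some fixed trajectories. With a constant gain, parameter drift at a small rate $\nu$ can cost order $\sqrt\nu$ per step. We then normalize the gain by both the regressor and the prediction error. For linear systems with a common Lyapunov function, soft state constraints, and a strongly convex MPC problem, the accumulated cost relative to the origin is then at most a constant plus a multiple of the summed disturbance norms and the parameter path length. No monotone normalization by the regressor norm alone achieves this bound.

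## I. Introduction

Economic model predictive control (MPC) selects inputs by minimizing a predicted operating cost. When the model is uncertain, it can be adapted online and used as if it were exact. The operator then needs to know how much is lost while the model is learned.

For quadratic tracking costs, a wrong initial model has a finite total price. Economic costs contain linear terms, so prediction errors enter to first order, whereas least-mean squares (LMS) adaptation only controls their squares. Existing analyses bridge this gap with the Cauchy–Schwarz inequality and obtain a price of order $\sqrt T$ after $T$ steps.

It is not evident that a closed loop can behave this badly. The regressors are generated by the controller, and an economic MPC only moves the plant when it predicts a benefit. This paper shows that the loss does occur, and that a change of the adaptation gain removes it.

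### Related work

*Economic MPC* with an exact model and a suitable terminal cost performs, on average, at least as well as the steady-state used in the design [3], [4].

*Adaptive MPC* with a projected LMS update is finite-gain $\mathcal L_2$ stable for regulation problems [5]. For nonlinear tracking, [6] bounds the accumulated squared error linearly in the disturbance energy and the parameter path length. Both results use positive definite costs.

*Adaptive economic MPC:* Degner, Soloperto, Zeilinger, Lygeros, and Köhler [1] introduced the scheme studied here and proved the $\sqrt T$ bound. Their extension [2] treats nonlinear systems, hard constraints, and time-varying parameters. It retains the $\sqrt T$ term and depends on the square root of the parameter variation. We are not aware of matching lower bounds in the literature.

*Adaptation with small signals:* Certainty-equivalent controllers can converge to uninformative actions, a phenomenon known as incomplete learning [7], [8]. Our examples combine it with a second input that slows the convergence down. For pole placement, Miller [9] showed that regularizing the projection algorithm makes it too slow at small regressors, and that the unregularized algorithm yields exponential stability and a bounded noise gain. The cause of our lower bounds is similar, but the unregularized algorithm does not solve the economic problem (Theorem 8). The gain we use is a smooth, vector-output version of the passive-aggressive rule PA-I of Crammer et al. [10]. Our contribution is its closed-loop analysis.

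### Contribution

We work in the setting of [1]: open-loop stable linear systems, soft state constraints, convex linear-quadratic costs, and performance measured relative to the origin. We additionally allow the parameters to vary.

- If the MPC problem is strongly convex, the normalized gain removes the $\sqrt T$ term and makes the bound linear in the parameter drift (Theorem 4). No excitation is required. Strong convexity can always be enforced by an arbitrarily small regularization.
- On an explicit plant, the $\sqrt T$ term of [1] is attained up to a constant factor, including its dependence on the gain and on the initial error (Theorem 6).
- On the same plant, a constant gain can pay the square root of the drift rate (Theorem 7), and monotone normalization by the regressor norm alone is insufficient (Theorem 8).

### Outline and Notation

Section II states the problem and Section III the controller. Section IV proves the upper bounds, and Section V proves the lower bounds by means of an example.

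We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_Q^2=x^\top Qx$, and $[x]_i$ for the $i$-th entry of $x$. For any sequence, $\Delta a_k=a_{k+1}-a_k$. The symbol $\sum_k$ stands for the sum over $k=0,\dots,T-1$.

## II. Problem setup

The plant is
$$x_{k+1}=A(\theta_k^*)x_k+B(\theta_k^*)u_k+w_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb U\subset\mathbb R^m$, and unknown parameters $\theta_k^*\in\Theta\subset\mathbb R^d$. The sets $\Theta$ and $\mathbb U\ni0$ are compact polytopes. The initial state and the disturbances lie in compact sets $\mathbb X_0$ and $\mathbb W$. The matrices are affine in $\theta$, so that
$$A(\theta)x+B(\theta)u=A_0x+B_0u+D(x,u)\theta,$$
where the regressor $D(x,u)\in\mathbb R^{n\times d}$ is linear in $(x,u)$.

The stage cost includes a soft penalty for the constraint $Hx\le h$:
$$\ell(x,u)=\|x\|_Q^2+\|u\|_R^2+q^\top x+r^\top u+\|\max\{Hx-h,0\}\|_\Lambda^2. \tag{2}$$
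Here $Q,R\succeq0$, $h\ge0$, and $\Lambda\succ0$ is diagonal. Since $\ell(0,0)=0$, the accumulated cost
$$J_T:=\sum_k\ell(x_k,u_k)$$
is the loss relative to operation at the origin.

**Assumption 1 (Stable system).** There is a matrix $P\succ0$ with $A(\theta)^\top PA(\theta)+I\preceq P$ for all $\theta\in\Theta$.

We call a constant *uniform* if it depends only on the problem data and the controller design. It may not depend on $T$, $x_0$, the initial estimate $\hat\theta_0\in\Theta$, or the sequences $w_k$ and $\theta_k^*$.

By Assumption 1, all $A(\theta)$ contract the norm $\|\cdot\|_P$ by a common factor less than one. Hence $x_k$ remains in a compact set $\mathbb Z$, and Young's convolution inequality gives a uniform $C_x$ with
$$\sum_k\|x_k\|^2\le C_x\Big(\|x_0\|^2+\sum_k\big(\|u_k\|^2+\|w_k\|^2\big)\Big). \tag{3}$$

The controller of [1] uses a constant adaptation gain $\mu>0$ that is *admissible*, i.e., $\mu\|D(x,u)\|^2\le1$ on $\mathbb Z\times\mathbb U$. For constant $\theta^*$ and disturbances with $\sum_k\|w_k\|^2\le T\bar w^2$ for all $T$, it satisfies [1, Thm. 5]
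$$J_T\le C_V+2C_A\bar wT+C_A\|\hat\theta_0-\theta^*\|\sqrt{T/\mu}, \tag{4}$$
with uniform $C_V,C_A$. Our question concerns the last term.

## III. Proposed Approach

We introduce the gain (Sec. III-A), collect properties of the predicted cost (Sec. III-B), and state the controller (Sec. III-C).

### A. Parameter adaptation

Let $D_k=D(x_k,u_k)$ and $\hat x_{1|k}=A(\hat\theta_k)x_k+B(\hat\theta_k)u_k$. The measured prediction error is
$$\varepsilon_k:=x_{k+1}-\hat x_{1|k}=D_k(\theta_k^*-\hat\theta_k)+w_k.$$
All estimators in this paper have the form
$$\hat\theta_{k+1}=\Pi_\Theta\big(\hat\theta_k+\mu_kD_k^\top\varepsilon_k\big), \tag{5}$$
with the Euclidean projection $\Pi_\Theta$ and scalar gains $\mu_k\ge0$. In place of a constant gain, we use
$$\mu_k=\frac1{\|D_k\|^2+\gamma\|\varepsilon_k\|}, \tag{6}$$
with an arbitrary $\gamma>0$, and $\mu_k=0$ if $\varepsilon_k=0$. This gain is unbounded, but the step satisfies $\|\Delta\hat\theta_k\|\le\|D_k\|/\gamma$.

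Part (a) below is the standard gradient estimate, cf. [2], [5], [10].

**Proposition 1 (Adaptation bounds).** *Let $M_k=\mu_k\|\varepsilon_k\|^2$ and let $d_\Theta$ be the diameter of $\Theta$.*

*(a) If $\mu_k\|D_k\|^2\le1$ for all $k$, then $\|\Delta\hat\theta_k\|\le\sqrt{M_k}$ and*
$$\sum_kM_k\le\|\hat\theta_0-\theta_0^*\|^2+2\sum_k\big(\mu_k\|\varepsilon_k\|\|w_k\|+d_\Theta\|\Delta\theta_k^*\|\big). \tag{7}$$

*(b) The gain (6) satisfies $\mu_k\|D_k\|^2\le1$, $\mu_k\|\varepsilon_k\|\le1/\gamma$, and*
$$\|\varepsilon_k\|\le\gamma M_k+\|D_k\|\sqrt{M_k}. \tag{8}$$

*Proof.* (a) The projection is non-expansive, so $\|\Delta\hat\theta_k\|^2\le\mu_k^2\|D_k\|^2\|\varepsilon_k\|^2\le M_k$. Using $D_k(\hat\theta_k-\theta_k^*)=w_k-\varepsilon_k$, we also get
$$\|\hat\theta_{k+1}-\theta_k^*\|^2\le\|\hat\theta_k-\theta_k^*\|^2+2\mu_k\varepsilon_k^\top w_k-M_k.$$
Replacing $\theta_k^*$ by $\theta_{k+1}^*$ increases the left side by at most $2d_\Theta\|\Delta\theta_k^*\|$. Summation gives (7).

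(b) The first two claims follow directly from (6). Moreover, $\|\varepsilon_k\|^2=\gamma M_k\|\varepsilon_k\|+M_k\|D_k\|^2$. Solving this quadratic equation for $\|\varepsilon_k\|$ and using subadditivity of the square root gives (8). ∎

### B. Terminal cost and predicted cost

We keep the terminal cost of [1]:
$$\ell_{\rm f}(x,\theta)=\|x\|_{P_{\rm f}}^2+p(\theta)^\top x,\qquad p(\theta)=(I-A(\theta))^{-\top}q,$$
where $P_{\rm f}\succ0$ satisfies $A(\theta)^\top P_{\rm f}A(\theta)+Q+H^\top\Lambda H\preceq P_{\rm f}$ on $\Theta$. By [1, Prop. 2],
$$\ell_{\rm f}(A(\theta)x,\theta)+\ell(x,0)\le\ell_{\rm f}(x,\theta)\qquad\forall x\in\mathbb R^n,\ \theta\in\Theta. \tag{9}$$

For a plan $\mathbf u=(u_0,\dots,u_{N-1})\in\mathbb U^N$, let $\hat x_0=x$ and $\hat x_{j+1}=A(\theta)\hat x_j+B(\theta)u_j$. The predicted cost is
$$V_N(x,\theta,\mathbf u)=\sum_{j=0}^{N-1}\ell(\hat x_j,u_j)+\ell_{\rm f}(\hat x_N,\theta).$$
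The shifted plan is $S\mathbf u=(u_1,\dots,u_{N-1},0)$.

**Proposition 2 (Predicted cost).** *Let Assumption 1 hold and let $\mathbb K\subset\mathbb R^n$ be compact. There is a constant $L$ such that, for all $x,x'\in\mathbb K$, $\theta,\theta'\in\Theta$, and $\mathbf u\in\mathbb U^N$,*
$$V_N(\hat x_1,\theta,S\mathbf u)\le V_N(x,\theta,\mathbf u)-\ell(x,u_0), \tag{10}$$
$$V_N(x',\theta',\mathbf u)-V_N(x,\theta,\mathbf u)\le L\|x'-x\|+L(\|x\|+\|\mathbf u\|)\|\theta'-\theta\|. \tag{11}$$
*If $R+B(\theta)^\top QB(\theta)\succ0$ on $\Theta$, then $V_N$ is strongly convex in $\mathbf u$, uniformly in $(x,\theta)$.*

*Proof.* Inequality (10) is (9) evaluated at $\hat x_N$.

For (11), write $\hat x_j=\Phi_j(\theta)(x,\mathbf u)$, where the matrices $\Phi_j$ are polynomial in $\theta$. The predictions from $(x',\theta')$ then satisfy
$$\|\hat x_j'-\hat x_j\|\le\|\Phi_j(\theta')\|\|x'-x\|+\|\Phi_j(\theta')-\Phi_j(\theta)\|(\|x\|+\|\mathbf u\|).$$
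All predictions lie in a compact set, on which $\ell$ and $\ell_{\rm f}(\cdot,\theta')$ are uniformly Lipschitz. The only remaining term is $(p(\theta')-p(\theta))^\top\hat x_N$. It has the required bound because $p$ is smooth on a neighborhood of $\Theta$.

Finally, as a function of $\mathbf u$, the cost $V_N$ is the sum of an affine function, convex soft penalties, and the quadratic form
$$\sum_{j=0}^{N-1}\big(\|\bar x_j\|_Q^2+\|u_j\|_R^2\big)+\|\bar x_N\|_{P_{\rm f}}^2,$$
where $\bar x_j$ is the prediction from the zero state. If $u_j$ is the first nonzero input, then $\bar x_{j+1}=B(\theta)u_j$. Since $P_{\rm f}\succeq Q$, the form is at least $u_j^\top(R+B(\theta)^\top QB(\theta))u_j>0$. It is therefore positive definite, uniformly on the compact set $\Theta$. ∎

### C. Adaptive Economic MPC scheme

With $\mathbf u_{-1}=0$ and a weight $\sigma\ge0$, the plan at time $k$ is
$$\mathbf u_k\in\operatorname*{arg\,min}_{\mathbf u\in\mathbb U^N}\ V_N(x_k,\hat\theta_k,\mathbf u)+\sigma\|\mathbf u-S\mathbf u_{k-1}\|^2. \tag{12}$$
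For $\sigma=0$, this is exactly the optimization problem of [1].

**Assumption 2 (Strong convexity).** Either $R+B(\theta)^\top QB(\theta)\succ0$ for all $\theta\in\Theta$, or $\sigma>0$.

The choice $\sigma=0$ is thus allowed whenever $R\succ0$. It is also allowed in the building example of [1], where $R=0$.

> **Algorithm 1: Adaptive Economic MPC with normalized gain**
>
> Choose $\gamma>0$, $\sigma\ge0$, and $\hat\theta_0\in\Theta$, and compute $P_{\rm f}$. For $k=0,1,\dots$:
> 1. Evaluate $p(\hat\theta_k)$ and solve (12).
> 2. Apply the first input $u_k$ of the plan $\mathbf u_k$.
> 3. Measure $x_{k+1}$ and update the estimate by (5) and (6).

## IV. Theoretical Analysis

We first derive a cost inequality that holds for any estimator (Sec. IV-A). We then combine it with Proposition 1 (Sec. IV-B) and discuss the result (Sec. IV-C).

### A. Cost decrease due to re-optimization

The usual analysis only uses that the new plan is no worse than the shifted one. Strong convexity shows that every revision of the plan lowers the predicted cost. Since the shift appends zeros, the plans can only remain nonzero through repeated revisions. This yields a margin that is quadratic in
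$$z_k:=\big(\|x_k\|^2+\|\mathbf u_k\|^2\big)^{1/2}.$$

**Proposition 3 (Quadratic margin).** *Let Assumptions 1 and 2 hold. There are uniform constants $c,C_1>0$ such that, for any sequence of estimates $\hat\theta_k\in\Theta$ and all $T$, the controller (12) satisfies*
$$J_T+2c\sum_kz_k^2\le C_1+C_1\sum_k\big(\|\varepsilon_k\|+z_k\|\Delta\hat\theta_k\|+\|w_k\|^2\big). \tag{13}$$

*Proof.* Denote $V_k=V_N(x_k,\hat\theta_k,\mathbf u_k)$ and the revision $\mathbf v_k=\mathbf u_k-S\mathbf u_{k-1}$.

*Candidate solution:* The plan $S\mathbf u_k$ is feasible at time $k+1$. By Assumption 2 and Proposition 2, the objective in (12) is uniformly strongly convex. Hence there is a uniform $\sigma_0>0$ with
$$V_{k+1}+\sigma_0\|\mathbf v_{k+1}\|^2\le V_N(x_{k+1},\hat\theta_{k+1},S\mathbf u_k).$$

*Difference in cost:* Both $x_{k+1}$ and $\hat x_{1|k}$ lie in a fixed compact set, and $\|\hat x_{1|k}\|+\|S\mathbf u_k\|\le C_0z_k$ for a uniform $C_0$. We apply (11) with $(x,\theta)=(\hat x_{1|k},\hat\theta_k)$, followed by (10):
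$$V_{k+1}-V_k+\ell(x_k,u_k)+\sigma_0\|\mathbf v_{k+1}\|^2\le L\|\varepsilon_k\|+LC_0z_k\|\Delta\hat\theta_k\|. \tag{14}$$

*Revisions bound the signals:* Since $S^N=0$, we have $\mathbf u_k=\sum_{j=0}^{\min\{k,N-1\}}S^j\mathbf v_{k-j}$. With $\|S\|\le1$, this gives $\sum_k\|\mathbf u_k\|^2\le N^2\sum_k\|\mathbf v_k\|^2$. By (3),
$$\sum_kz_k^2\le(1+C_x)N^2\Big(\|\mathbf u_0\|^2+\sum_k\|\mathbf v_{k+1}\|^2\Big)+C_x\Big(\|x_0\|^2+\sum_k\|w_k\|^2\Big).$$
We sum (14) and insert this bound. As $V_0$, $V_T$, $x_0$, and $\mathbf u_0$ are uniformly bounded, (13) follows with $2c=\sigma_0/((1+C_x)N^2)$. ∎

### B. Transient performance bound

**Theorem 4 (Transient performance).** *Let Assumptions 1 and 2 hold and let $\gamma>0$. There are uniform constants $c,C>0$ such that, for all $T$, Algorithm 1 satisfies*
$$J_T+c\sum_k\big(\|x_k\|^2+\|u_k\|^2\big)\le C\Big(1+\sum_k\|w_k\|+\sum_k\|\Delta\theta_k^*\|\Big). \tag{15}$$

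*Proof.* The regressor is linear, so $\|D_k\|\le C_Dz_k$ for a uniform $C_D$. Proposition 1 and Young's inequality give
$$C_1\big(\|\varepsilon_k\|+z_k\|\Delta\hat\theta_k\|\big)\le C_1\gamma M_k+C_1(1+C_D)z_k\sqrt{M_k}\le cz_k^2+C_2M_k,$$
with $C_2=C_1\gamma+C_1^2(1+C_D)^2/(4c)$. Thus (13) becomes
$$J_T+c\sum_kz_k^2\le C_1+C_1\sum_k\|w_k\|^2+C_2\sum_kM_k.$$
By (7) and $\mu_k\|\varepsilon_k\|\le1/\gamma$,
$$\sum_kM_k\le d_\Theta^2+\frac2\gamma\sum_k\|w_k\|+2d_\Theta\sum_k\|\Delta\theta_k^*\|.$$
Since $\mathbb W$ is compact, $\|w_k\|^2$ is at most a uniform multiple of $\|w_k\|$. This proves (15). ∎

The Cauchy–Schwarz inequality yields the following consequences.

**Corollary 5.** *Under the conditions of Theorem 4:*

*(a) If $\theta^*$ is constant and $\sum_k\|w_k\|^2\le T\bar w^2$, then $J_T\le C+C\bar wT$.*

*(b) If the disturbances have finite energy and $\|\Delta\theta_k^*\|\le\nu$ for all $k$, then $\limsup_{T\to\infty}J_T/T\le C\nu$.*

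### C. Discussion

Up to the constants, Corollary 5(a) is (4) without its last term. Part (b) with $\nu=0$ is the asymptotic guarantee of [1, Thm. 3]. Unlike an admissible constant gain, the gain (6) can be chosen without knowing $\mathbb W$ or $\mathbb Z$.

For $\sigma=0$ the MPC is unchanged. With an exact model and no disturbances, the closed loop therefore coincides with nominal economic MPC. The second term in (15) gives a further guarantee. If disturbances and drift are summable, then either $(x_k,u_k)$ is square-summable or $J_T\to-\infty$. Sustained operation away from the origin is thus profitable on the true plant.

As in [1], we do not claim that $\hat\theta_k$ converges to the true parameter or that the best steady-state is found. The constants depend on $N$ and $\gamma$. The proof uses that the regressor vanishes at the reference, so it does not cover the parameter-dependent setpoints of [2].

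## V. Analytical example

All lower bounds are obtained from one plant, for which the MPC law is available in closed form.

### Model and setup

Two production lines convert feeds $[u]_1,[u]_2$ into products $[x]_1,[x]_2$ with uncertain yields. A third state is measured but has no price. We take $A(\theta)=0$ and
$$B(\theta)=\begin{bmatrix}2+[\theta]_1&0\\0&2+[\theta]_2\\ [\theta]_1&[\theta]_1+[\theta]_3\end{bmatrix},\qquad D(x,u)=\begin{bmatrix}[u]_1&0&0\\0&[u]_2&0\\ [u]_1+[u]_2&0&[u]_2\end{bmatrix},$$
$$\ell(x,u)=\tfrac12\|u\|^2+2[u]_1+2[u]_2-[x]_1-[x]_2.$$
Let $\Theta=[-1,1]^3$, $\mathbb U=[0,1]^2$, $x_0=0$, and let $\mathbb W$ be the unit ball. We use $\sigma=0$, any $N\ge2$, and any $P_{\rm f}\succ0$. Assumptions 1 and 2 hold. Every $\mu\le1/7$ is admissible, and every admissible gain is less than one.

The first input enters $V_N$ only through $\frac12\|u\|^2-[\theta]_1[u]_1-[\theta]_2[u]_2$. Hence
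$$[u_k]_i=\max\{[\hat\theta_k]_i,0\},\qquad i=1,2.$$
Substituting the dynamics into the cost gives
$$J_T=\sum_k\phi_k+[x_T]_1+[x_T]_2,\qquad\phi_k:=\sum_{i=1}^2\Big(\tfrac12[u_k]_i^2-[\theta_k^*]_i[u_k]_i-[w_k]_i\Big). \tag{16}$$
The three theorems below only use disturbances with nonnegative entries, for which $J_T\ge\sum_k\phi_k$.

### Results and comparison

Consider first $w_k=0$ and $\theta^*=\delta(-1,0,1)$ with $\delta\in(0,1]$. The first line loses money and the second has zero margin. By (16), $u\equiv0$ is optimal for every $T$. So $J_T$ is exactly the regret with respect to the best controller that knows the plant.

If both lines are initially believed to be slightly profitable, the second one is shut down very slowly. Meanwhile, the error in $[\hat\theta_k]_3$ is partly attributed to $[\hat\theta_k]_1$, which keeps the first line running.

**Theorem 6 (Bounded gains).** *In the example, let $\mu>0$, $0<\delta\le\min\{1,\mu^{-1/2}\}$, $\theta^*=\delta(-1,0,1)$, and $w_k=0$. There is a set $\mathcal I\subset\Theta$ with nonempty interior such that the following holds for all gains $\mu_k\in[0,\mu]$ in (5), which may depend on the data.*

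*(a) For every $T\ge1/(\mu\delta^2)$, some $\hat\theta_0\in\mathcal I$ gives*
$$J_T\ge\frac{\delta}{1400}\sqrt{T/\mu}\ge\frac{\|\hat\theta_0-\theta^*\|}{2100}\sqrt{T/\mu}.$$

*(b) Every $\hat\theta_0\in\mathcal I$ gives*
$$\liminf_{T\to\infty}\frac{J_T}{\sqrt T/\ln T}\ge\frac{\delta}{4\sqrt\mu}.$$

*Proof. Scaled dynamics:* Write $\hat\theta_k=\delta(a_k,b_k,-y_k)$ and $\lambda_k=\mu_k\delta^2$, and define
$$e:=by-a(1+a+b).$$
For $a,b\ge0$, the input is $\delta(a,b)$ and the prediction error is $\delta^2(-a(1+a),-b^2,e)$. Before projection, (5) reads
$$a^+=a+\lambda\big[(a+b)e-a^2(1+a)\big],\qquad b^+=b-\lambda b^3,\qquad y^+=y-\lambda be. \tag{17}$$
Let $\mathcal I$ consist of the estimates for which $(a,b,y)$ lies in
$$\mathcal R=\big\{a\ge0,\quad 0<b\le y/10,\quad y\le1/10,\quad 0\le e\le2by^2\big\}.$$
For any $(b,y)$ in this range, some $a>0$ gives $e=by^2$. In particular, $\mathcal R$ has nonempty interior.

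By Lemma 9 in the Appendix, the iterates stay in $\mathcal R$ as long as $\lambda_kb_k\le1/2$. The projection is then inactive, and
$$\phi_k\ge\delta^2a_k\ge\tfrac34\delta^2b_ky_k,\qquad\frac1{y_k}\le\frac1{y_0}+3\ln\frac{b_0}{b_k}. \tag{18}$$
The lemma also gives $a_0\le10^{-3}$, and hence $\|\hat\theta_0-\theta^*\|\le\frac32\delta$.

*Decay of the second input:* We have $\lambda_k\le\bar\lambda:=\mu\delta^2\le1$ and $b_k\le0.01$, so (18) holds for all $k$. Since $(1-s)^{-2}\le1+3s$ on $[0,0.01]$, we get $b_{k+1}^{-2}\le b_k^{-2}+3\bar\lambda$. With $G_T=1+3\bar\lambda b_0^2T$, it follows that $b_k\ge b_0/\sqrt{G_T}$ for $k\le T$. Therefore
$$J_T\ge\frac{3\delta^2b_0T}{4\sqrt{G_T}\,\big(1/y_0+\frac32\ln G_T\big)}. \tag{19}$$

*Choice of the initial estimate:* For (a), take $y_0=1/10$ and $b_0=1/(100\sqrt{\bar\lambda T})$. Then $G_T=1.0003$ and $\delta^2b_0T=\delta\sqrt{T/\mu}/100$, and (19) gives the claim. For (b), fix $\hat\theta_0$. The right side of (19) is then asymptotic to $\delta\sqrt{T/\mu}/(2\sqrt3\ln T)$. ∎

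**Remark 1 (Fixed trajectories).** The initial estimate in (a) has to depend on $T$. For an admissible constant gain, Propositions 1 and 3 give $J_T\le C'(1+\sum_k\|\varepsilon_k\|)$ for some $C'$, with square-summable errors. Hence $J_T=o(\sqrt T)$ along each fixed trajectory. Part (b) shows that the exponent $1/2$ still cannot be lowered.

When the parameters drift, the loss also appears in the asymptotic average.

**Theorem 7 (Slow drift).** *In the example, let $w_k=0$, $\mu_k=\mu\in(0,1]$, and $0<\nu\le10^{-6}\mu$. There are $\hat\theta_0\in\Theta$ and $\theta_k^*\in\Theta$ with $\|\Delta\theta_k^*\|\le\nu$ such that*
$$\liminf_{T\to\infty}\frac{J_T}T\ge\frac1{100}\sqrt{\nu/\mu}.$$

*Proof.* We prescribe a path for the estimate and construct parameters that generate it. Let $\eta=1/40$, $b=\sqrt{\nu/\mu}\le10^{-3}$, and $\xi_k=\cos(\nu k)$. Define
$$a_k=\frac b{2+\xi_k},\qquad s_k=\eta\nu\sum_{j=0}^{k-1}\xi_j,\qquad\zeta_k=\frac{\xi_k-\xi_{k+1}}{\nu(2+\xi_{k+1})},\qquad g_k=b\zeta_k-\eta(3+\xi_k)\xi_k,$$
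and set
$$\theta_k^*=\big(a_k+(2+\xi_k)g_k,\ \ b,\ \ s_k+\eta\xi_k-(3+\xi_k)g_k\big).$$

*Size and speed of the parameters:* The first and second differences of $\xi_k$ are bounded by $\nu$ and $\nu^2$. Thus $|\zeta_k|\le1$ and $|\Delta\zeta_k|\le2\nu$, which gives $|g_k|\le4.1\eta$ and $|\Delta g_k|\le5.1\eta\nu$. Also $|\Delta a_k|\le b\nu$ and $|s_k|\le\eta\nu/\sin(\nu/2)\le\pi\eta$.

All entries of $\theta_k^*$ are therefore at most $21\eta<1$ in modulus. Its first and third entries change by at most $20\eta\nu$ and $27\eta\nu$ per step, so $\|\Delta\theta_k^*\|\le\nu$.

*Closed loop:* Suppose $\hat\theta_k=(a_k,b,s_k)$. Then $u_k=(a_k,b)$. Using $a_k+b=(3+\xi_k)a_k$, we obtain $\varepsilon_k=(bg_k,0,\eta b\xi_k)$ and
$$\mu D_k^\top\varepsilon_k=(\nu a_k\zeta_k,\ 0,\ \eta\nu\xi_k)=(\Delta a_k,\ 0,\ \Delta s_k).$$
Starting from $\hat\theta_0=(a_0,b,0)$, the estimate thus equals $(a_k,b,s_k)\in\Theta$ for all $k$.

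*Cost:* We have
$$\phi_k=-\tfrac12(a_k^2+b^2)-bg_k\ge\eta b(3\xi_k+\xi_k^2)-2b^2.$$
The time averages of $\xi_k$ and $\xi_k^2$ tend to $0$ and $1/2$. Hence $\liminf J_T/T\ge b(\eta/2-2b)\ge b/100$. ∎

Theorem 6 shows that the gain must be unbounded. The natural candidates are
$$\mu_k=\frac{\psi(\|D_k\|)}{\|D_k\|^2},\qquad\psi:(0,\max\|D\|]\to(0,1]\ \text{nondecreasing}, \tag{20}$$
with no update if $D_k=0$. We call these *monotone normalizations*. They include admissible LMS ($\psi(s)=\mu s^2$), normalized LMS ($\psi(s)=s^2/(\beta+s^2)$, $\beta>0$), and the unregularized projection algorithm ($\psi=1$). Each of them is either too slow or too sensitive to disturbances.

**Theorem 8 (Normalization by the regressor alone).** *In the example, consider any gain (20) and any $C>0$. There are a constant $\theta^*\in\Theta$, an estimate $\hat\theta_0\in\Theta$, disturbances $w_k\in\mathbb W$, and a time $T$ such that*
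$$J_T>C\Big(1+\sum_k\|w_k\|\Big).$$

*Proof.* Let $K=\sup_s\psi(s)/s$.

*Case $K<\infty$:* Use the construction of Theorem 6 with $\delta=\min\{1,1/(2K)\}$ and $w_k=0$. Since $\|D_k\|\ge\delta b_k$, we have $\mu_k\le K/(\delta b_k)$, and so $\lambda_kb_k\le K\delta\le1/2$. By induction, (18) holds for all $k$.

Moreover, (17) gives $1/b_{k+1}\le1/b_k+1$, so $b_k\ge b_0/(1+b_0k)$. By (18), $\phi_k$ is at least a positive multiple of $1/(k\ln k)$ for large $k$. Thus $J_T\to\infty$.

*Case $K=\infty$:* As $\psi\le1$, the ratio $\psi(s)/s$ is unbounded near zero. We can therefore choose $\tau\in(0,1/10]$ with
$$\bar\omega:=2\tau^2+\frac{4\tau}{\psi(\sqrt2\tau)}\le\min\Big\{\frac1{10},\frac1{8C}\Big\}.$$
Take $\theta^*=\hat\theta_0=(0,\tau,0)$ and $w_k=(0,\omega_k,0)$. The estimate keeps the form $(0,f_k,0)$. While $f_k\in[\tau,1]$, we have $\|D_k\|=\sqrt2f_k$ and
$$f_{k+1}=f_k+\tfrac12\psi(\sqrt2f_k)\,(\tau-f_k+\omega_k/f_k),\qquad\phi_k=\tfrac12f_k^2-\tau f_k-\omega_k.$$
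We choose the disturbance by two rules, which keep $f_k$ in $[\tau,1]$.

- If $f_k<2\tau$, apply the pulse $\omega_k=f_k(f_k-\tau)+2f_k(1-f_k)/\psi(\sqrt2f_k)\in[0,\bar\omega]$. Then $f_{k+1}=1$.
- If $f_k\ge2\tau$, set $\omega_k=0$. Then $\phi_k\ge0$, and $f_k-\tau$ is multiplied by a factor in $[\frac12,\,1-\frac12\psi(\sqrt2\tau)]$.

Each pulse is followed by another one after finitely many steps. In each such cycle, the pulse costs at least $-\tau^2/2-\bar\omega$, the next step costs $1/2-\tau$, and the remaining steps have nonnegative cost. The total is at least $1/4$. After $j$ cycles, $J_T\ge j/4$, whereas $C(1+\sum_k\|w_k\|)\le C+j/8$. Any $j>8C$ proves the claim. ∎

For an admissible constant gain, $w_k=0$, and drift rate $\nu$, inequality (7) gives $\mu\sum_k\|\varepsilon_k\|^2\le d_\Theta^2+2d_\Theta\nu T$. Proposition 3 then bounds the average cost by a multiple of $\sqrt{\nu/\mu}$, which matches Theorem 7. The worst-case costs of the disturbance-free example thus compare as follows.

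| | Admissible constant gain | Gain (6) |
|---|---|---|
| $J_T$ for a constant parameter, $T\to\infty$ | exact order $\sqrt T$ | $O(1)$ |
| Average cost at drift rate $\nu\to0$ | exact order $\sqrt\nu$ | $O(\nu)$ |

**Remark 2 (Limits of Theorem 4).** The order of the disturbance term cannot be improved by any controller. For $\theta^*=(-1,0,1)$ and $w_k=(-\bar w,0,0)$, identity (16) gives $J_T\ge\bar w(T-1)$ for every input sequence.

Assumption 2 cannot simply be omitted either. Extend the example by a cost-free input $[u]_3\in[0,1]$ and a cost-free state $[x^+]_4=[\theta]_4[u]_3$, with $[\theta]_4\in[-1,1]$. For $\sigma=0$, the solver may always return $[u_k]_3=1$. Then (6) gives $\mu_k\le1$, and Theorem 6 applies to the original coordinates.

## VI. Conclusion

The $\sqrt T$ term in the performance bound of [1] reflects actual closed-loop behavior. It appears without disturbances, with a correct model structure, and for every bounded scalar gain. For stable linear systems and strongly convex MPC problems, normalizing the gain by the regressor and the prediction error removes this term. It also reduces the bound on the average cost of slow drift from order $\sqrt\nu$ to order $\nu$.

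Open directions include references at which the regressor does not vanish, lower bounds for matrix gains such as recursive least squares, and the behavior of (6) under stochastic noise.

## Appendix

**Lemma 9 (Invariant region).** *Let $(a,b,y)\in\mathcal R$ and $t:=\lambda b\in[0,1/2]$. Then $\frac34by\le a\le by$, the successor (17) lies in $\mathcal R$, and*
$$\frac1{y^+}-\frac1y\le3\ln\frac b{b^+}.$$

*Proof.* In $\mathcal R$ we have $b\le0.01$ and
$$a(1+a+b)=by-e\in[0.8\,by,\ by].$$
Hence $a\le by\le10^{-3}$ and $a\ge0.8\,by/1.011\ge\frac34by$.

*Bounds on $a^+,b^+,y^+$:* Since $a+b\le1.1\,b$, the update (17) gives
$$-1.001\,tby^2\le a^+-a\le2.2\,tby^2,$$
and thus $0\le a^+\le1.11\,by$. Furthermore,
$$b^+=(1-tb)b,\qquad(1-tb)y\le y^+=y-te\le y.$$
It follows that $0<b^+\le y^+/10$, $y^+\le1/10$, and $0\le y^+-a^+\le y$.

*Bounds on $e^+$:* Let $\kappa=1+a+a^++b\in[1,1.02]$. Expanding the definition of $e$ yields
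$$e^+-e=(b^+-b)(y^+-a^+)+b(y^+-y)-\kappa(a^+-a).$$
Inserting (17), we obtain $e^+=(1-t\alpha_1)e+tb\,\alpha_2$, where
$$\alpha_1=b+\kappa(1+a/b),\qquad\alpha_2=\kappa(1+a)(a/b)^2-b(y^+-a^+).$$
The preceding bounds imply
$$1\le\alpha_1\le1.14,\qquad0\le\big(\tfrac9{16}-\tfrac1{10}\big)y^2\le\alpha_2\le1.03\,y^2.$$
Since $t\le1/2$, we conclude that
$$0\le e^+\le(2-0.97\,t)\,by^2\le2(1-3tb)\,by^2\le2(1-tb)^3by^2\le2b^+(y^+)^2.$$
This proves invariance. Finally,
$$\frac1{y^+}-\frac1y=\frac{te}{yy^+}\le\frac{2tb}{1-tb}\le3tb\le3\ln\frac b{b^+}.\qquad∎$$
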